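# When Can a Congenial Base Measure Replace Post-Processing?

Claude

*Autonomous unpublished manuscript*

## Abstract

A curator whose noisy statistics must agree with public information has two options. One is to add unconstrained noise and post-process. The other is to run an exponential mechanism whose base measure lives on the set of agreeing values. We ask when some base measure makes the second option at least as informative as every post-processing, at the same privacy level. For Euclidean $K$-norm noise, this happens exactly when the set is an affine subspace or lies on a line. In those cases the unconstrained release can be simulated exactly from the constrained one. Next, we prove that in dimension at least three, only inner-product norms have this property for all affine subspaces. We then classify the convex sets that have it under Laplace noise. Finally, for a public total over three or more cells, we show that conditioned Laplace noise fails to match least-squares post-processing, whatever the two privacy budgets are.

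## 1 Introduction

Statistical agencies often publish some quantities exactly and protect the rest with differential privacy (DP). Seeman, Reimherr and Slavković (2022) call such releases partially private data. The noisy part is usually required to be *congenial*, meaning that it agrees with the public information $Z$.

The common way to achieve this is to produce an unconstrained noisy statistic $Y$ and publish a post-processed version $h(Y,Z)$. Seeman et al. instead put $Z$ into the base measure of their Wasserstein exponential mechanism. They support this choice with a squared-error comparison for linear constraints and with a case study. They also use Blackwell's theorem to show that $h(Y,Z)$ is no more informative than $(Y,Z)$.

This leaves a comparison open, because the congenial exponential mechanism does not release $Y$. Is its output at least as informative as $h(Y,Z)$ for every $h$? If so, a curator can abandon post-processing without harming any analyst. If not, the better release depends on the analysis.

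### 1.1 Contributions

We call the public information *lossless* if some congenial base measure gives a positive answer at no cost in privacy. Our contributions are the following.

1. We reduce losslessness to an identity for the kernel $e^{-\epsilon\|x-y\|}$ (Lemma 5).
2. For the Euclidean norm and linear constraints, we give an algorithm that simulates $Y$ exactly from the congenial release (Theorem 7).
3. We classify all lossless public information for the Euclidean norm (Theorem 8 and Corollary 9).
4. We show that losslessness of linear constraints characterizes inner-product norms (Theorem 10).
5. For Laplace noise, we classify the lossless convex sets (Theorem 11). We also show that for linear constraints, a larger budget cannot repair a failure of conditioning (Theorem 12).

**Broader Impacts:** With Euclidean noise and only linear equalities, conditioning serves every analyst at least as well as post-processing. For nonnegative counts with a public total over three or more cells, no base measure offers that assurance under Euclidean or Laplace noise.

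### 1.2 Related literature

Gong and Meng (2020) proposed conditioning as an alternative to post-processing. Gao et al. (2022), Dharangutte et al. (2023) and Cho and Awan (2024) design mechanisms under invariants. The closest earlier results are the squared-error comparisons of Reimherr et al. (2021) and Seeman et al. (2022, Section 3.1). For affine constraints, Theorem 7 extends them to every decision problem and every post-processing. We know of no earlier form of Theorems 8 and 10–12.

The one-dimensional case, Lemma 6, uses ideas from the optimality theory of the geometric and Laplace mechanisms (Ghosh et al., 2012; Gupte and Sundararajan, 2010; Fernandes et al., 2021). Brenner and Nissim (2010) rule out universally optimal mechanisms for histograms. Their result does not decide our question, where the competitors are the post-processings of one fixed mechanism.

Several tools come from elsewhere. Base measures with a constant normalizer appear as weightings in Leinster (2013) and as tight-constraints mechanisms in ElSalamouny et al. (2013). Equation (3) below is balayage, or sweeping, from potential theory (Landkof, 1972). The convolution criterion for location experiments is classical (Torgersen, 1991). The identity behind Theorem 7 is related to a convolution identity for generalized inverse Gaussian laws (Letac and Seshadri, 1983).

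## 2 Comparing congenial and post-processed releases

Complete proofs are in Appendix A. Fix a norm $\|\cdot\|$ on $\mathbb R^d$, and write $|\cdot|$ for the Euclidean norm. The realized public information confines the confidential statistic $x$ to a closed set $C\subseteq\mathbb R^d$ with at least two points.

### 2.1 Motivation: two ways to use public information

The $K$-norm mechanism (Hardt and Talwar, 2010) releases $Y=x+\xi$, where $\xi$ has density proportional to $e^{-\epsilon\|\xi\|}$. We write $P_x$ for the law of $Y$. The $\ell_1$ norm gives the Laplace mechanism. A *congenial post-processing* is a possibly randomized function $Y^*$ of $Y$ with values in $C$.

A *congenial exponential mechanism* releases $\tilde Y$ with law

$$Q_x(du)=\frac{e^{-\lambda\|x-u\|}\,\nu(du)}{N(x)},\qquad N(x)=\int_C e^{-\lambda\|x-u\|}\,\nu(du).\tag{1}$$

Here $\lambda>0$, and $\nu$ is any Borel measure on $C$ with $0<N<\infty$. This is the Wasserstein exponential mechanism with a norm loss. When $C$ is affine and $\nu$ is Lebesgue measure on $C$, we call $\tilde Y$ the *conditioned release*.

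**Definition 1 (Privacy).** A mechanism with laws $(Q_x)_{x\in C}$ is $\epsilon$-private if, for all $x,x'\in C$ and all Borel sets $B$,

$$Q_x(B)\le e^{\epsilon\|x-x'\|}Q_{x'}(B).\tag{2}$$

Both $Y$ and its post-processings are $\epsilon$-private. By the coupling argument of Song et al. (2017), (2) implies the $\epsilon\Delta_z$-TP guarantee of Seeman et al., where $\Delta_z$ is the Wasserstein sensitivity of the statistic in this norm.

### 2.2 Proposal: lossless public information

A *test* is a Borel function of a release with values in $[0,1]$. Its *power function* is its expectation as a function of $x\in C$.

**Definition 2 (Comparison).** The release $\tilde Y$ *simulates* $Y$ if one Markov kernel sends $Q_x$ to $P_x$ for all $x\in C$ (Blackwell, 1953). It *matches* a release $Y^*$ if every test based on $Y^*$ has the same power function as some test based on $\tilde Y$.

**Definition 3 (Losslessness).** The set $C$ is *lossless* if some $\epsilon$-private mechanism of the form (1) matches every congenial post-processing of $Y$.

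Our positive results prove simulation, which lets an analyst reproduce any procedure based on $Y$ or $Y^*$. Our negative results rule out even matching, which has the following meaning.

**Lemma 4 (Bayesian semantics).** *If $\tilde Y$ does not match $Y^*$, then there are a finitely supported prior on $C$ and a yes-or-no question about $x$ for which $Y^*$ has strictly smaller Bayes error than $\tilde Y$.*

The next lemma removes $\lambda$ and $\nu$ from the problem.

**Lemma 5 (Sweeping).**

*(a) If a mechanism (1) shows that $C$ is lossless, then $\lambda=\epsilon$ and $N$ is constant on $C$. Moreover, for every $y\in\mathbb R^d$ there is a finite nonnegative measure $\mu_y$ on $C$ with*

$$e^{-\epsilon\|x-y\|}=\int_C e^{-\epsilon\|x-u\|}\,\mu_y(du)\qquad\text{for all }x\in C.\tag{3}$$

*These measures satisfy $\int e^{\epsilon\|u-y\|/2}\mu_y(du)\le c_d$, where $c_d$ depends only on $d$.*

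*(b) If (3) holds for a family $\mu_y$ that is measurable in $y$, then $\lambda=\epsilon$ and $\nu=\int\mu_y\,dy$ give an $\epsilon$-private mechanism that simulates $Y$.*

### 2.3 Public information that is lossless

**Lemma 6 (Collinear sets).** *For any norm, if $C$ lies on a line, then some $\epsilon$-private mechanism (1) simulates $Y$.*

**Theorem 7 (Exact simulation for Euclidean noise).** *Let the norm be Euclidean, and let $C=x_0+H$ for a linear subspace $H$. Let $\tilde Y$ be the conditioned release with $\lambda=\epsilon$, which is $\epsilon$-private. Let $G_1$ and $G_2$ be standard Gaussian vectors in $H$ and $H^\perp$, and let $V\sim\chi^2_{d+1}$. If these four variables are independent, then for every $x\in C$,*

$$\tilde Y+\frac1\epsilon\left(|G_2|\,G_1+\sqrt V\,G_2\right)\ \overset{d}{=}\ Y.$$

The procedure is stated as Algorithm 1 in Appendix B. The improvement is strict when $m=\dim H<d$: the Fisher information about $x\in C$ is $(\epsilon^2/m)I_m$ in $\tilde Y$ and $(\epsilon^2/d)I_m$ in $Y$.

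## 3 Limits of congenial base measures

### 3.1 Effect of the public information

One might hope to handle inequalities or integrality by placing extra mass on the boundary of $C$. Lemma 6 does this on a line. The next result shows that, for strictly convex norms, it can be done nowhere else.

**Theorem 8 (Rigidity of the set).** *If the norm is strictly convex, then every lossless set is an affine subspace or lies on a line.*

*Proof.* (Sketch) If $y$ lies on a line beyond two points of $C$, it attains their extreme likelihood ratio. This confines $\mu_y$ to the line. A point of $C$ off the line then detects any gap that $C$ leaves in it. ∎

Together with Lemma 6 and Theorem 7, this gives a complete answer for Euclidean noise.

**Corollary 9 (Euclidean classification).** *For the Euclidean norm, $C$ is lossless if and only if it is an affine subspace or lies on a line.*

### 3.2 Effect of the norm

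**Theorem 10 (Rigidity of the norm).** *Let $2\le m<d$. The following are equivalent.*

1. *The norm comes from an inner product.*
2. *Every affine subspace of positive dimension is lossless.*
3. *Every $m$-dimensional linear subspace defined by equations with integer coefficients is lossless.*

*Proof.* (Sketch) For almost every subspace, the barycenter of $\mu_{ty}$ divided by $t$ converges as $t\to0$. The limit is a linear projection of norm one. Only inner-product spaces have so many such projections. ∎

### 3.3 Laplace noise

**Theorem 11 (Laplace classification).** *For the $\ell_1$ norm, a closed convex set $C$ is lossless if and only if*

$$C=x_0+I_1w_1+\dots+I_rw_r$$

*for closed, possibly unbounded, intervals $I_j$ and vectors $w_j$ with pairwise disjoint supports. In that case some $\epsilon$-private mechanism (1) simulates $Y$.*

The failures for linear constraints persist when the conditioned release uses arbitrarily less noise than its competitor.

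**Theorem 12 (No budget suffices).** *Use the $\ell_1$ norm, and let $C=x_0+H$ be affine. Let $\lambda,\epsilon>0$ be arbitrary, and let $\tilde Y$ be the conditioned release with parameter $\lambda$.*

*(a) If $H$ has no basis of disjointly supported vectors, then $\tilde Y$ fails to match some congenial post-processing that is an affine function of $Y$.*

*(b) If $H=\{u:\sum_iu_i=0\}$ and $d\ge3$, then $\tilde Y$ fails to match the least-squares projection of $Y$ onto $C$.*

*Proof.* (Sketch) Matching forces the ratio of the two noise characteristic functions to be a characteristic function. Its behavior at infinity rules this out. ∎

## 4 Count data examples

Derivations are in Appendix C.

**Example 1 (A $2\times2$ table with public margins).** The conforming nonnegative integer tables lie on a line, so they form a lossless set for every norm. Let $D$ be the distance between consecutive tables. The base measure must give the two extreme tables $1/(1-e^{-\epsilon D})$ times the weight of each other table. The result is the truncated geometric mechanism. With three or more tables, the uniform base measure fails.

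**Example 2 (County counts with a public total).** Following the case study of Seeman et al., suppose that $d\ge3$ counties have a public total of $n\ge1$ cases. The table shows which sets are lossless.

| Constraints defining $C$ | $\ell_2$ | $\ell_p$, $1\le p<\infty$, $p\ne2$ |
|---|---|---|
| Total | yes | no |
| Total and nonnegativity | no | no |
| Total, nonnegativity and integrality | no | no |

Each "no" covers all congenial base measures, including those built from earlier releases.

## 5 Discussion

For Euclidean noise and linear equalities, the case for congenial base measures holds in its strongest form: the curator can regenerate the unconstrained release. Both hypotheses are essential, in the precise senses of Theorems 8 and 10.

The negative results have limits. They show that some analyst strictly prefers post-processing, but they do not bound the size of that preference. They are compatible with the exponential mechanism being more accurate for common losses. Privacy is compared through (2), rather than through the smallest TP parameter for a particular class of priors. We also have not classified the lossless sets for every individual norm, or the nonconvex lossless sets for $\ell_1$.

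## Appendix A. Proofs

After the first step of A.2, and until A.8, we rescale so that $\epsilon=1$. We write $k(x,y)=e^{-\|x-y\|}$.

### A.1 Proof of Lemma 4

Tests based on $\tilde Y$ form a convex, weak\*-compact subset of $L^\infty(\nu)$. Their power functions therefore form a convex compact subset of $\mathbb R^C$ in the product topology.

Let $\beta$ be a power function for $Y^*$ outside this set. By separation, there are distinct points $x_i\in C$, finitely many, and reals $c_i$ with $\sum|c_i|=1$ such that

$$\sum_ic_i\beta(x_i)>\sup_\phi\sum_ic_i\int\phi\,dQ_{x_i}.$$

Give $x_i$ prior mass $|c_i|$, and ask whether $c_i>0$. A test with power function $\gamma$ answers correctly with probability $\sum_ic_i\gamma(x_i)+\sum_{c_i<0}|c_i|$. The claim follows. ∎

### A.2 Proof of Lemma 5

**(a)** Since $C$ has two points, a congenial post-processing can encode any event $\{Y\in B\}$. Hence there is a test $\phi_B$ with

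$$P_x(B)=\int\phi_B\,dQ_x\qquad\text{for all }x\in C.\tag{4}$$

Take distinct $x,x'\in C$ at distance $D$. The continuous function $dQ_x/dQ_{x'}$ attains its maximum $e^{\lambda D}N(x')/N(x)$ at $u=x$. Shrinking a ball $B$ to $x$ in (4) gives

$$e^{\epsilon D}\le e^{\lambda D}N(x')/N(x).\tag{5}$$

Multiplying by the same inequality with $x$ and $x'$ exchanged gives $\lambda\ge\epsilon$.

By (4), $Q_x$ depends on $x$, so the support of $\nu$ contains two points. For this pair, (2) applied to small balls gives the reverse of (5), in both orders. Thus $\lambda=\epsilon$. Now (5) shows that $N$ is constant.

Rescale to $\epsilon=1$. Fix $y$, and let $B_\delta$ be the ball of radius $\delta\le1$ about $y$. By (4), a constant multiple $\mu^\delta$ of $\phi_{B_\delta}\nu$ satisfies

$$\frac1{\operatorname{vol}B_\delta}\int_{B_\delta}k(x,y')\,dy'=\int k(x,u)\,\mu^\delta(du)\qquad(x\in C).$$

The left side is at most $e^{1-\|x-y\|}$. So $\mu^\delta$ gives mass at most $e^{2-\|x-y\|}$ to the closed unit ball about any $x\in C$.

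Let $\Gamma$ be a maximal 1-separated subset of $C$. The unit balls about its points cover $C$, and at most $(2R+1)^d$ of its points lie within distance $R$ of $y$. Hence

$$\int e^{\|u-y\|/2}\mu^\delta(du)\le e^{5/2}\sum_{x\in\Gamma}e^{-\|x-y\|/2}\le c_d.$$

By Prokhorov's theorem, $\mu^\delta$ converges weakly along some sequence $\delta\to0$. The limit $\mu_y$ is carried by $C$, obeys the same bound, and satisfies (3).

**(b)** By (3), $N(x)=\int k(x,y)\,dy$, which is a finite constant $N$. So $\nu$ is locally finite, and (2) follows from the triangle inequality. Disintegrate $\mu_y(du)\,dy=\nu(du)\,T(u,dy)$, where $T$ is a Markov kernel. Then

$$\int T(u,B)\,Q_x(du)=\frac1N\int_B\int k(x,u)\,\mu_y(du)\,dy=P_x(B).\qquad∎$$

### A.3 Proof of Lemma 6

Parametrize the line as $x_0+te$ with $\|e\|=1$, and identify it with $\mathbb R$. The function $\varphi(t)=\|x_0+te-y\|$ is convex and 1-Lipschitz. Put $g=e^{-\varphi}$. In the sense of distributions,

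$$m_y:=\tfrac12(g-g'')=\tfrac12\,g\,\big((1-\varphi'^2)\,dt+\varphi''(dt)\big).$$

This is a finite nonnegative measure, and it depends measurably on $y$. Since $\frac12e^{-|t|}$ is the Green function of $1-d^2/dt^2$,

$$g(s)=\int e^{-|s-t|}\,m_y(dt).$$

It remains to move the mass of $m_y$ into $C$. If $t$ lies in a bounded gap $(a,b)$ of $C$, then for all $s\in C$,

$$e^{-|s-t|}=\frac{\sinh(b-t)}{\sinh(b-a)}e^{-|s-a|}+\frac{\sinh(t-a)}{\sinh(b-a)}e^{-|s-b|}.$$

If $t$ lies in an unbounded gap with endpoint $a$, then $e^{-|s-t|}=e^{-|t-a|}e^{-|s-a|}$ for all $s\in C$. Substituting these identities gives a measurable family satisfying (3). Lemma 5(b) applies. ∎

### A.4 Proof of Theorem 7

The normalizer is constant by translation invariance, so $\tilde Y$ satisfies (2). Let $m=\dim H$. On $\mathbb R^n$, the density proportional to $e^{-|u|}$ has characteristic function $(1+|s|^2)^{-(n+1)/2}$; this is the Poisson kernel formula.

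Put $W=|G_2|G_1+\sqrt V\,G_2$. Take $s\in H$ and $t\in H^\perp$, and set $a=1+|s|^2$. Integrating over $G_1$, $G_2$ and $V$ in turn gives

$$\begin{aligned}
\mathbb E\,e^{i\langle s+t,W\rangle}
&=\mathbb E\exp\left(-\tfrac12|s|^2|G_2|^2+i\sqrt V\langle t,G_2\rangle\right)\\
&=a^{-(d-m)/2}\,\mathbb E\exp\left(-\frac{V|t|^2}{2a}\right)\\
&=a^{(m+1)/2}\,(a+|t|^2)^{-(d+1)/2}.
\end{aligned}$$

The characteristic function of $\tilde Y-x$ at $s+t$ is $a^{-(m+1)/2}$. The product of the two is $(1+|s|^2+|t|^2)^{-(d+1)/2}$, the characteristic function of $\xi$. ∎

### A.5 Proof of Theorem 8

We first locate $\mu_y$. Suppose that $x_1\ne x_2$ belong to $C$ and that $x_2$ lies on the segment from $x_1$ to $y$. By (3),

$$\int\big(k(x_1,u)-k(x_1,x_2)k(x_2,u)\big)\,\mu_y(du)=0.$$

The integrand is nonnegative by the triangle inequality. By strict convexity, it vanishes only on the ray that starts at $x_2$ and points away from $x_1$. So $\mu_y$ is carried by that ray.

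Now suppose that $C$ is lossless and not collinear. Let $L$ be a line through two points of $C$, and choose $x^*\in C\setminus L$. It suffices to prove $L\subseteq C$.

*Step 1: $C\cap L$ is unbounded in both directions.* Otherwise it has a last point $a$ in some direction. Take $y\in L$ beyond $a$. The ray property shows that $\mu_y$ is carried by $\{a\}$, and (3) at $x=a$ shows that its mass is $k(a,y)$. Then (3) at $x^*$ gives

$$\|x^*-y\|=\|x^*-a\|+\|a-y\|.$$

Strict convexity forces $x^*\in L$, a contradiction.

*Step 2: $C\cap L$ has no gaps.* Suppose $y\in L\setminus C$. Parametrize $L$ as $y+te$ with $\|e\|=1$, and let $a<0<b$ be the parameters of the nearest points of $C$. By Step 1, $C\cap L$ continues beyond both points. The ray property, used on each side, shows that $\mu_y$ is carried by $\{a,b\}$.

Put $M(c)=\int e^{ct}\mu_y(dt)$. Equation (3) at the points $a$ and $b$ gives $M(-1)=M(1)=1$. Since $M$ is strictly convex, $M(c)<1$ for $|c|<1$.

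Let $\varphi(t)=\|y+te-x^*\|$, and let $c$ be a subgradient of $\varphi$ at $0$. Since $x^*\notin L$, strict convexity of the norm gives

$$-1<\varphi(0)-\varphi(-1)\le c\le\varphi(1)-\varphi(0)<1.$$

Now (3) at $x^*$ yields the contradiction

$$e^{-\varphi(0)}=\int e^{-\varphi(t)}\mu_y(dt)\le e^{-\varphi(0)}M(-c)<e^{-\varphi(0)}.\qquad∎$$

### A.6 Proof of Theorem 10

Statement 1 implies statement 2 by Theorem 7 and a linear change of variables. Statement 2 implies statement 3. Assume statement 3. We use the following classical result.

> **Blaschke–Kakutani theorem** (Kakutani, 1939; James, 1947). If every hyperplane through the origin of a real normed space of finite dimension at least three is the range of a linear projection of norm one, then the norm comes from an inner product.

*Step 1: sweeping holds for every $m$-dimensional subspace $H$.* Choose subspaces $H_n\to H$ defined by integer equations, and fix $y$. The measures given by Lemma 5(a) for the $H_n$ have uniformly bounded exponential moments. So they have a subsequential weak limit, which is carried by $H$ and obeys the same bound. Since $k$ is Lipschitz, the limit satisfies (3) on $H$.

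*Step 2: a projection for almost every $H$.* The points where the norm is not differentiable form a cone of measure zero. By Fubini's theorem, for almost every $H$ the norm of $\mathbb R^d$ is differentiable at almost every point of $H$. Fix such an $H$, and let $\mathcal J$ be the set of gradients at those points.

The set $\mathcal J$ is symmetric and consists of functionals of norm one. The gradient $j$ at $w$ satisfies $\langle j,w\rangle=\|w\|$. By density,

$$\|u\|=\sup_{j\in\mathcal J}\langle j,u\rangle\qquad(u\in H).\tag{6}$$

Fix $y$. For $t>0$, let $M_t$ be the mass of $\mu_{ty}$. Integrating (3) over $x\in H$ gives

$$M_t=\frac{\int_He^{-\|x-ty\|}\,dx}{\int_He^{-\|x\|}\,dx}.$$

By dominated convergence, the numerator has derivative $\int_H\langle\nabla\|x\|,y\rangle e^{-\|x\|}dx$ at $t=0$. The integrand is odd, so $M_t=1+o(t)$.

Let $U_t$ have law $\mu_{ty}/M_t$, and put $b_t=\mathbb EU_t\in H$. Let $j$ be the gradient at a point $w\in H$. Equation (3) at $x=Rw$ and Jensen's inequality give

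$$\|Rw\|-\|Rw-ty\|\ge\log M_t+\mathbb E\big[\|Rw\|-\|Rw-U_t\|\big].$$

The variable inside the expectation is bounded in absolute value by $\|U_t\|$. Letting $R\to\infty$ therefore gives $t\langle j,y\rangle\ge\log M_t+\langle j,b_t\rangle$. The same holds for $-j$, so

$$\sup_{j\in\mathcal J}\big|\langle j,y-b_t/t\rangle\big|\le\frac{|\log M_t|}{t}\longrightarrow0\qquad(t\to0).$$

By (6), $b_t/t$ is Cauchy as $t\to0$. Its limit $\Pi y\in H$ satisfies

$$\langle j,\Pi y\rangle=\langle j,y\rangle\qquad\text{for all }j\in\mathcal J.\tag{7}$$

By (6), these equations determine $\Pi y$. Hence $\Pi$ is linear, fixes $H$, and satisfies $\|\Pi y\|\le\|y\|$.

*Step 3: conclusion.* Rank-$m$ projections of norm one form a compact set, so every $m$-dimensional subspace is the range of one. The Blaschke–Kakutani theorem now applies inside each $(m+1)$-dimensional subspace. The parallelogram law therefore holds throughout $\mathbb R^d$. ∎

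### A.7 Proof of Theorem 11

Suppose that $C$ has the stated form. It is then a product of collinear sets on disjoint blocks of coordinates, with any remaining coordinates fixed. The $\ell_1$ kernel factors over the blocks. Use Lemma 6 on each block, and simulate the fixed coordinates with fresh noise. The product mechanism has the form (1), is $\epsilon$-private, and simulates $Y$.

Conversely, let $C$ be convex and lossless. Translate so that $0\in C$, and let $H=\operatorname{span}C$. Ignore the coordinates that vanish on $H$. Group the others into classes of coordinates that are proportional on $H$.

Then $H\subseteq E=\operatorname{span}(w_1,\dots,w_r)$, where $w_j$ is supported on the $j$th class and $\|w_j\|_1=1$. From now on we use coordinates in this basis, so that $E$ is $\ell_1^r$. These coordinates are nonzero and pairwise nonproportional on $H$.

Let $O_j$ be the open interval of values of the $j$th coordinate on the relative interior $\operatorname{ri}C$. Fix $y\in\prod_jO_j$ and an index $j$. The slice $\{x\in\operatorname{ri}C:x_j=y_j\}$ is nonempty and open in a hyperplane of $H$, and every other coordinate is nonconstant on it. Avoiding countably many values of each coordinate, choose $x$ in the slice with

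$$x_i\ne y_i\quad\text{and}\quad\mu_y\{u:u_i=x_i\}=0\qquad\text{for all }i\ne j.$$

Choose $v\in H$ with $v_j\neq0$. For every $u\in E$,

$$\lim_{\delta\downarrow0}\frac{2k(x,u)-k(x+\delta v,u)-k(x-\delta v,u)}{2\delta}=k(x,u)\sum_i|v_i|\,\mathbf 1\{u_i=x_i\}.$$

The quotients are bounded by $\|v\|_1$, and $x\pm\delta v\in C$ for small $\delta$. Applying this limit to both sides of (3) gives

$$k(x,y)=\int_{\{u_j=y_j\}}k(x,u)\,\mu_y(du).$$

Comparing with (3) shows that $\mu_y\{u_j\ne y_j\}=0$. This holds for every $j$, so the nonzero measure $\mu_y$ is carried by $\{y\}$. Hence $y\in C$.

We have shown $\operatorname{ri}C\subseteq\prod_jO_j\subseteq C$. Taking closures completes the proof. ∎

### A.8 Proof of Theorem 12

Translate and rescale so that $C=H$ and $\lambda=1$. The coordinates of $\xi$ then have characteristic function $(1+\kappa^2t^2)^{-1}$ for some $\kappa>0$. Write $\tilde Y=x+\eta$, let $F$ be the characteristic function of $\eta$ on $H$, and let $m=\dim H$.

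**Step 1: the tails of $F$.** Let $a_i$ be the orthogonal projection of the $i$th unit vector onto $H$. Call $S\subseteq[d]$ a *basis* if $(a_i)_{i\in S}$ is a basis of $H$. In that case write $s=\sum_{i\in S}\ell_{S,i}(s)a_i$ for $s\in H$.

Let $c(t)=1/(\pi(1+t^2))$. The projection onto $H$ of a vector of independent Cauchy variables has density

$$f(s)=\int_{\{t:\,\sum_it_ia_i=s\}}\prod_ic(t_i)\,dt.$$

For any basis $S$, this fiber is parametrized by $(t_i)_{i\notin S}$ with a constant Jacobian $\gamma_S>0$. In particular, $f$ is continuous and positive. Its characteristic function at $u\in H$ is $e^{-\|u\|_1}$. Fourier inversion gives $F=f/f(0)>0$.

Call $s$ *generic* if it lies in no proper subspace of $H$ spanned by some of the $a_i$. We claim that for generic $s$,

$$\lim_{R\to\infty}R^{2m}f(Rs)=\Psi(s):=\pi^{-m}\sum_S\gamma_S\prod_{i\in S}\ell_{S,i}(s)^{-2}.\tag{8}$$

Choose $\delta>0$ smaller than every $|\ell_{S,i}(s)|$, and such that $d\delta$ is smaller than the distance from $s$ to each of those proper subspaces. On the fiber over $Rs$, the vectors $a_i$ with $|t_i|\ge\delta R$ must then span $H$. So the fiber is covered by the sets

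$$A_S=\{t:|t_i|\ge\delta R\text{ for all }i\in S\}.$$

On $A_S$, the quantity $R^{2m}\prod_{i\in S}c(t_i)$ is at most $(\pi\delta^2)^{-m}$. If $(t_i)_{i\notin S}$ is held fixed, then $t_i/R\to\ell_{S,i}(s)$ for $i\in S$. The point then eventually lies in $A_S$ and in no other $A_{S'}$. By dominated convergence, $A_S$ contributes the term indexed by $S$ in (8), and the overlaps contribute zero.

**Step 2: matching gives a characteristic function.** Suppose that $\tilde Y$ matches $Y^*=x+\zeta$, where $\zeta\in H$ is symmetric with characteristic function $G$. For each ball $B\subseteq H$ centered at zero, some test satisfies

$$\mathbb E\,\mathbf 1_B(x+\zeta)=\mathbb E\,\phi_B(x+\eta)\qquad(x\in H).$$

Integrating over $x$ gives $\int\phi_B=\operatorname{vol}B$. Taking Fourier transforms gives $G\,\widehat{\mathbf 1_B}=F\,\widehat{\phi_B}$. Divide by $\operatorname{vol}B$ and shrink $B$. By Lévy's continuity theorem, $\rho=G/F$ is the characteristic function of a random vector $W\in H$.

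Dominated convergence gives Wiener's formula

$$\lim_{R\to\infty}\frac1{2R}\int_{-R}^R\rho(s+tv)\,dt=\mathbb E\big[e^{i\langle s,W\rangle}\mathbf 1\{\langle v,W\rangle=0\}\big].\tag{9}$$

Let $H'\subseteq H$ be a subspace. By Fubini's theorem, $\mathbb P(\langle v,W\rangle=0)=\mathbb P(W\perp H')$ for almost every $v\in H'$. Since $\rho$ is even, (9) with $s=0$ gives:

> (∗) If $\lim_{R\to\infty}\rho(Rv)$ exists for almost every $v\in H'$, then it is almost everywhere constant on $H'$.

**Step 3: part (a).** For a basis $S$, let $Y^S$ be the unique point of $H$ that agrees with $Y$ on the coordinates in $S$. This is a linear congenial post-processing, with

$$G(s)=\prod_{i\in S}\big(1+\kappa^2\ell_{S,i}(s)^2\big)^{-1}.$$

Suppose that $\tilde Y$ matches every $Y^S$. By (8) and (∗), each polynomial $\prod_{i\in S}\ell_{S,i}^2$ agrees almost everywhere with a positive multiple of $1/\Psi$. These polynomials are therefore proportional to one another.

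Thus all bases have the same coordinate hyperplanes, and hence the same coordinate lines. Every nonzero $a_i$ belongs to a basis, so all the $a_i$ lie on these $m$ lines. The $i$th coordinate of $u\in H$ is $\langle a_i,u\rangle$. It follows that the basis of $H$ dual to $(a_i)_{i\in S}$ has disjoint supports. This proves (a).

**Step 4: part (b) for $d\ge4$.** For the least-squares projection, $G(s)=\prod_{i=1}^d(1+\kappa^2s_i^2)^{-1}$ on $H$. Suppose that $\tilde Y$ matches it.

Each basis omits one index $l$, and $\ell_{S,i}(s)=s_i-s_l$. So the generic points are those with distinct coordinates, and

$$\Psi(s)\propto\sum_l\prod_{i\ne l}(s_i-s_l)^{-2}.$$

Almost every point of $H'=\{s\in H:s_d=0\}$ is generic. At such points, (8) gives

$$\lim_{R\to\infty}\rho(Rs)=\frac{f(0)}{\kappa^{2(d-1)}\,\Psi(s)\prod_{i<d}s_i^2}.$$

This function is positive and continuous on the generic points of $H'$. It tends to zero as $s\to(1,\dots,1,2-d,0)$, because $s_1-s_2\to0$. This contradicts (∗).

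**Step 5: part (b) for $d=3$.** Put $\sigma=|s|^2$ and $\tau=s_1s_2s_3$. Integrating over the six sectors of $H$ on which $\|u\|_1$ is linear gives

$$F(s)=\frac{8(8+\sigma)}{\prod_{i<j}\big(4+(s_i-s_j)^2\big)}=\frac{8(8+\sigma)}{(8+3\sigma)^2+\sigma^3/2-27\tau^2}.$$

Also $G=1/D$, where $D=(1+\kappa^2\sigma/2)^2+\kappa^6\tau^2$. With $g_i=(1+\kappa^2s_i^2)^{-1}$, we have

$$\sum_ig_i=\frac{3+2\kappa^2\sigma+\kappa^4\sigma^2/4}{D},\qquad\sum_{i<j}g_ig_j=\frac{3+\kappa^2\sigma}{D}.$$

Substituting $\tau^2=\kappa^{-6}\big(D-(1+\kappa^2\sigma/2)^2\big)$ into $\rho=G/F$ yields

$$\rho=\frac1{4\kappa^4}\sum_ig_i+\chi,\qquad\chi=-\frac{27}{8\kappa^6(8+\sigma)}+O\Big(\sum_{i<j}g_ig_j\Big).$$

The implied constant depends only on $\kappa$. The error term is integrable on $H$ and tends to zero at infinity.

By (9) with $v=(0,1,-1)$, the function $g_1/(4\kappa^4)$ is the Fourier transform of the law of $W$ restricted to the line $\{w_2=w_3\}$. The same holds for $g_2$ and $g_3$ with the other two lines. A generic direction in (9) gives $\mathbb P(W=0)=0$.

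Hence $\chi$ is the Fourier transform of the law of $W$ restricted to the complement of the three lines. That measure is nonnegative, so

$$\int_H\chi(s)\,e^{-\delta|s|^2}\,ds\ge0\qquad\text{for all }\delta>0.$$

But $(8+|s|^2)^{-1}$ is not integrable on the plane $H$. The left side therefore tends to $-\infty$ as $\delta\to0$, a contradiction. ∎

## Appendix B. Complete Algorithm

**Algorithm 1: Simulating the unconstrained Euclidean release**

*Input:* the conditioned release $\tilde Y$, the subspace $H$, and $\epsilon$.

*Result:* one draw from $P_x$, without access to $x$.

1. Draw $G\sim N(0,I_d)$ and $V\sim\chi^2_{d+1}$ independently.
2. Let $G_1$ be the orthogonal projection of $G$ onto $H$, and let $G_2=G-G_1$.
3. Return $\tilde Y+\epsilon^{-1}\big(|G_2|G_1+\sqrt V\,G_2\big)$.

## Appendix C. Complete Example Derivations

**Example 1.** Put $q=e^{-\epsilon D}$. By Lemma 5(a), $\sum_jq^{|i-j|}\nu_j$ must not depend on $i$. Summing geometric series shows that the stated weights satisfy this condition. They are unique up to scale because the matrix $(q^{|i-j|})$ is invertible.

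**Example 2.** For $1<p<\infty$, the last two rows follow from Theorem 8. The entry "yes" is Theorem 7.

For the rest of the first row, suppose that $H=\{\sum_iu_i=0\}$ is lossless and $1<p<\infty$. The norm is differentiable away from zero, so Step 2 of A.6 applies. By (7), a nonzero vector $v\in\ker\Pi$ annihilates every gradient at a nonzero point of $H$. The gradients at differences of two unit vectors force $v$ to be a multiple of $(1,\dots,1)$. The gradient at $(2,-1,-1,0,\dots,0)$ then forces $2^{p-1}=2$, so $p=2$.

For $p=1$, every nonzero vector of $H$ has at least two nonzero entries. Since $2(d-1)>d$, the space $H$ has no disjointly supported basis. Theorem 11 gives the first two rows.

For the last row with $p=1$, let $e_i$ denote the unit vectors and take $y=ne_1+ne_2$. Then

$$\|ne_3-y\|_1=\|ne_3-ne_1\|_1+\|ne_1-y\|_1.$$

As at the start of A.5, $\mu_y$ is carried by the points $u\in C$ with $\|ne_3-u\|_1=2n+\|ne_1-u\|_1$. Since $C$ has diameter $2n$, the only such point is $ne_1$. By symmetry, $\mu_y$ is also carried by $\{ne_2\}$. So $\mu_y=0$, which contradicts (3).
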